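\documentclass[letterpaper]{article}
\usepackage{times}
\usepackage[round]{natbib}
\usepackage{bm, amsmath, amssymb, amsthm, booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Vertex Reset: \\ A Short Proof of the QUBO Penalty Bounds \\ for Learning Bayesian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bayesian network structure learning can be written as a quadratic unconstrained binary optimization (QUBO) problem in which penalty terms forbid cycles.
Such a formulation is valid only if the penalties vanish at every minimizer.
Shikuri proved this for the formulation based on decomposed quadratization, using a lemma on edge reversals in tournaments followed by a case analysis.
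In this paper, we replace both with a single move: delete the parents of one vertex and place that vertex first.
The resulting proof is shorter and gives a stronger theorem.
It removes a factor of $n-2$ from the required consistency coefficient, where $n$ is the number of vertices, and the new bounds on both acyclicity coefficients are tight.
We also give a direct proof of Shikuri's existence theorem for decomposed quadratizations.
\end{abstract}

\section{Introduction}
Score-based structure learning of a Bayesian network asks for a directed acyclic graph (DAG) that maximizes a sum of local scores.
The problem is NP-hard \citep{Chickering}, which has motivated the use of annealing hardware.
Such hardware takes a quadratic unconstrained binary optimization (QUBO) problem as input, so acyclicity has to be expressed by penalties.

\citet{OGorman} introduced order bits for pairs of vertices, together with two penalties.
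The first, with coefficient $\delta_1$, charges each cyclically ordered triple.
The second, with coefficient $\delta_2$, charges each edge that disagrees with the order.
The same penalties have been used in gate-based quantum optimization \citep{Soloviev}.
\citet{Shikuri} combined them with decomposed quadratization, which encodes parent sets in fewer bits.
The main guarantee of that work, its Theorem 4.4, is that both penalties vanish at every minimizer when $\delta_2 > (n-2)\delta_1 > (n-2)\delta_0$ and a cardinality penalty is large enough.
Here $n$ is the number of vertices, and $\delta_0$ is the largest score gain available to one vertex.

The two earlier proofs that we know of share a plan with three stages.
They remove $2$-cycles, then make the order bits agree with the edges, and finally remove cyclic triples (Claims 5--7 of \citealp{OGorman}; the proof of Theorem 4.4 of \citealp{Shikuri}).
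Flipping one order bit can create up to $n-2$ cyclic triples, which explains the factor in the hypothesis.
For the same reason, the last stage is delicate.
Shikuri needs a lemma stating that some flip lowers the number of cyclic triples, and proves it through four polynomial identities.

In this study, we change all the bits of one vertex at once.
A vertex that has no parents and comes first belongs to no violated constraint of either kind.
Putting a vertex into this state costs at most $\delta_0$ in score and creates no new violation.
Hence $\min\{\delta_1,\delta_2\} > \delta_0$ suffices, and neither the stages nor the lemma on cyclic triples is needed.
Local repair is the usual way to justify penalty coefficients \citep{Lucas, OGorman}, and moving one vertex within an ordering is a familiar step in local search \citep{Lee}.
To our knowledge, this move has not previously been used to bound these penalties.
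We also shorten the proof of the other theorem of \citet{Shikuri}, Theorem 3.5.
None of our proofs invokes a result from these works.

\section{Preliminary}
We recall the formulation of \citet{Shikuri}, written in terms of score gains.
The main symbols are collected in Appendix~\ref{notations}.

\subsection{Bayesian Network Structure Learning}
Let $\mathcal{X} \equiv \{X_i\}_{i=1}^n$ be the vertices, with arbitrary local scores $S_i : 2^{\mathcal{X} \setminus \{X_i\}} \rightarrow (0,\infty)$.
The gain of a parent set $W$ is $s_i(W) \equiv \log S_i(W) - \log S_i(\emptyset)$.
The task is to choose parent sets $\Pi_1, \dots, \Pi_n$ that form a DAG and maximize $\sum_i s_i(\Pi_i)$.
A limit on the number of parents is modeled by giving larger sets gain zero.
\begin{definition}
  A set $W \subseteq \mathcal{X} \setminus \{X_i\}$ is a candidate parent set of $X_i$ if each of its proper subsets has a strictly smaller gain.
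\end{definition}
Among the subsets of any $W$, an inclusion-minimal maximizer of $s_i$ is a candidate parent set, and its gain is at least $s_i(W)$.
This is the standard pruning observation \citep{Campos}.
Let $\delta_0 \geq 0$ be the largest gain of a candidate parent set over all vertices.
Then
\begin{align}
  \label{gain}
  s_i(W) \leq \delta_0 \quad \text{for all } i \text{ and } W \subseteq \mathcal{X} \setminus \{X_i\}.
\end{align}
We write $\mathcal{X}_i$ for the union of the candidate parent sets of $X_i$.

\subsection{QUBO Formulation}
We use two known quadratic penalties on bits $x, y, w$:
\begin{align}
  R(x,y,w) &\equiv w + xy - xw - yw = (x-w)(y-w), \label{R} \\
  \rho(x,y,w) &\equiv 3w + xy - 2xw - 2yw. \label{rho}
\end{align}
The first \citep{OGorman} equals $1$ if $x = y \neq w$ and $0$ otherwise.
The second \citep{Rosenberg} equals $xy$ when $w=0$ and $(2-x)(2-y)-1$ when $w=1$.
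It is therefore a nonnegative integer that vanishes exactly when $w = xy$.

\subsection{QUBO Formulation for Structure Learning}
For each vertex, fix distinct sets $U_{i0} = \emptyset, U_{i1}, \dots, U_{i\mu_i} \subseteq \mathcal{X}_i$ such that every candidate parent set of $X_i$ has the form $U_{ij} \cup U_{ik}$.
These are the candidate parent subsets.
For $j \geq 1$, a bit $u_{ij}$ selects $U_{ij}$.
Let $t_i$ be the number of selected subsets of $X_i$, and let the parent set $\Pi_i(\bm{u})$ be their union.
With one more bit $z_i$ and a coefficient $\xi > 0$, the score component of $X_i$ is
\begin{align}
  \label{O}
  \bar{O}_i \equiv \sum_{1 \leq j \leq k \leq \mu_i} \bar{\pi}_i(U_{ij}, U_{ik}) u_{ij} u_{ik} + \xi \Bigl[ z_i(1 - t_i) + \binom{t_i}{2} \Bigr],
\end{align}
where $\bar{\pi}_i(U,U) \equiv -s_i(U)$ and $\bar{\pi}_i(U,U') \equiv s_i(U) + s_i(U') - s_i(U \cup U')$ for $U \neq U'$.
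For $t_i = 0, 1, 2$, the sum equals $-s_i(\Pi_i(\bm{u}))$, and the bracket equals $z_i$, $0$, $1-z_i$, respectively.
Thus
\begin{align}
  \label{two}
  t_i \leq 2 \quad \Rightarrow \quad \min_{z_i} \bar{O}_i = -s_i(\Pi_i(\bm{u})).
\end{align}
The threshold for $\xi$ is
\begin{align}
  \xi_0 \equiv -3 \min_{1 \leq i \leq n} \min_{0 \leq j \leq k \leq \mu_i} \bar{\pi}_i(U_{ij}, U_{ik}),
\end{align}
which is nonnegative because $\bar{\pi}_i(\emptyset,\emptyset) = 0$.

Let $\mathcal{E}$ be a set of ordered pairs of distinct indices.
\citet{Shikuri} takes the pairs on possible cycles, while we allow any set.
Each $(i,j) \in \mathcal{E}$ has an order bit $r_{ij}$, and we read $r_{ij} = 1$ as ``$X_i$ comes before $X_j$'' and $r_{ij} = 0$ as the reverse.
Let $\bar{d}_{ij} \equiv \sum_{k : X_j \in U_{ik}} u_{ik}$, which is positive exactly when $X_j \in \Pi_i(\bm{u})$.
For $\delta_1, \delta_2 > 0$, the acyclicity penalty is
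\begin{align}
  \label{C}
  \bar{C}(\bm{u},\bm{r}) \equiv \sum_{(i,j),(j,k),(i,k) \in \mathcal{E}} \delta_1 R(r_{ij}, r_{jk}, r_{ik})
  + \sum_{(i,j) \in \mathcal{E}} \delta_2 \bigl( \bar{d}_{ij} r_{ij} + \bar{d}_{ji} (1 - r_{ij}) \bigr).
\end{align}
We call its summands triple terms and pair terms.
The QUBO minimizes $\bar{H}(\bm{u},\bm{r},\bm{z}) \equiv \sum_i \bar{O}_i + \bar{C}$.

\section{Decomposed Quadratization}
This section treats the existence theorem, and Section~\ref{main} does not depend on it.
Let $f(\bm{p}) \equiv \sum_{V \in \mathcal{F}} \pi(V) \prod_{i \in V} p_i$ on $\{0,1\}^I$, where $\mathcal{F}$ is a family of nonempty subsets of $\{1,\dots,I\}$.
Let $Q_1, \dots, Q_J$ be distinct nonempty subsets of $\{1,\dots,I\}$, selected by bits $q_1, \dots, q_J$.
Let $\bar{g}_1(\bm{q})$ be the indicator vector of the union of the selected sets, and put
\begin{align}
  \label{g2}
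  \bar{g}_2(\bm{q}) \equiv \sum_{1 \leq i \leq j \leq J} \bar{\pi}(Q_i,Q_j) q_i q_j + h(\bm{q}),
\end{align}
where $\bar{\pi}$ is real-valued and $h$ is a quadratic polynomial that is nonnegative on $\{0,1\}^J$.
\begin{definition}
  The pair $(\bar{g}_1, \bar{g}_2)$ is a decomposed quadratization of $f$ if $f(\bm{p}) = \min \{ \bar{g}_2(\bm{q}) \mid \bar{g}_1(\bm{q}) = \bm{p} \}$ for every $\bm{p}$ in the image of $\bar{g}_1$.
\end{definition}
Outside the image, the minimum would be over an empty set.
The restriction is implicit in \citet{Shikuri}, whose first example already uses a map that is not surjective.
The two assumptions of that work are as follows.
\begin{assumption}
  \label{a1}
  Every $V \in \mathcal{F}$ equals $Q_i \cup Q_j$ for some $i \leq j$.
\end{assumption}
\begin{assumption}
  \label{a2}
  If $Q_i$ has an inclusion-minimal cover by two or more of the other sets, then $Q_i = Q_j \cup Q_k$ for some $j, k \neq i$.
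\end{assumption}
\begin{theorem}[\citealp{Shikuri}, Theorem 3.5]
  \label{existence}
  Under Assumptions~\ref{a1} and~\ref{a2}, some choice of $(\bar{\pi}, h)$ makes $(\bar{g}_1, \bar{g}_2)$ a decomposed quadratization of $f$.
\end{theorem}
\begin{proof}
  See Appendix~\ref{proof_existence}.
\end{proof}
The penalty in our proof is essentially Shikuri's, and the saving lies in its verification.
Allowing repeated indices merges the two families of penalty terms into one.
A minimal counterexample then replaces two lemmas and an intermediate penalty of higher degree.

\section{Penalty Bounds for Structure Learning}
\label{main}
In this section, we bound the coefficients of $\bar{H}$ by means of the following move.
\begin{definition}
  The reset of $X_a$ sets $z_a$ and all bits $u_{ak}$ to $0$, all order bits of the form $r_{aj}$ to $1$, and all order bits of the form $r_{ia}$ to $0$.
  The other bits are unchanged.
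\end{definition}
A reset clears every term of $\bar{C}$ that has $a$ among its indices and does not affect any other term.
This leads to the main theorem.
\begin{theorem}
  \label{bounds}
  If $\xi > \xi_0$ and $\min\{\delta_1, \delta_2\} > \delta_0$, then every minimizer of $\bar{H}$ satisfies $\bar{C} = 0$ and $t_i \leq 2$ for all $i$.
\end{theorem}
\begin{proof}
  See Appendix~\ref{proof_bounds}.
\end{proof}
Theorem 4.4 of \citet{Shikuri} concludes $\bar{C} = 0$ from $\xi > \xi_0$ and $\delta_2 > (n-2)\delta_1 > (n-2)\delta_0$.
For $n \geq 3$, this hypothesis gives $\delta_2 > \delta_1 > \delta_0$.
For $n = 2$ it cannot hold, and for $n = 1$ the penalty $\bar{C}$ is an empty sum.
Consequently, Theorem~\ref{bounds} contains that theorem in full.

To pass from $\bar{C} = 0$ to acyclicity, the set $\mathcal{E}$ must be large enough.
A possible cycle is a directed cycle in the graph that has an edge $X_j \rightarrow X_i$ for each $X_j \in \mathcal{X}_i$.
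\begin{corollary}
  \label{optimal}
  Suppose that $(i,j) \in \mathcal{E}$ whenever $i < j$ and $X_i, X_j$ lie on a common possible cycle.
  Under the hypotheses of Theorem~\ref{bounds}, the parent sets $\Pi_i(\bm{u})$ of every minimizer form a DAG of maximum score.
\end{corollary}
\begin{proof}
  See Appendix~\ref{proof_optimal}.
\end{proof}
Nonconsecutive pairs on a cycle matter here, since the four edges of a $4$-cycle alone produce no triple term.
Finally, neither of the bounds on $\delta_1$ and $\delta_2$ can be lowered in general.
\begin{proposition}
  \label{tight}
  For every $n \geq 3$ and $b \in \{1,2\}$, there is an instance with $\delta_0 = 1$ in which some minimizer has $\bar{C} > 0$ whenever $\delta_b \leq \delta_0$, whatever the other coefficients are.
\end{proposition}
\begin{proof}
  See Appendix~\ref{proof_tight}.
\end{proof}

\section{Conclusion}
We proved the penalty theorem for Shikuri's QUBO formulation by resetting a single vertex.
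The argument treats both acyclicity penalties at once and shows that they can share any coefficient above $\delta_0$.
We also verified the existence of decomposed quadratizations without intermediate lemmas.

\textbf{Limitations.~}
Our results concern exact minimizers, and we have not measured how the smaller coefficients affect heuristic solvers.
In addition, the bounds of \citet{OGorman} for their edge-based encoding use the gain from adding one edge, which can be smaller than $\delta_0$.
We do not claim to recover those bounds.

\textbf{Future Works.~}
The experiments of \citet{Shikuri} use $\delta_2 = 1.1(n-2)\delta_1$ with $n$ up to $223$.
It would be useful to repeat them with $\delta_2 = \delta_1$.

\appendix

\section{Notations}
\label{notations}
\begin{center}
\begin{tabular}{c|l}
  \toprule
  Notation & \multicolumn{1}{c}{Description} \\
  \midrule
  $s_i(W)$ & gain of $W$ over the empty parent set of $X_i$ \\
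  $\delta_0$ & largest gain of a candidate parent set \\
  $u_{ij}$, $t_i$ & bit selecting $U_{ij}$, and number of selected subsets of $X_i$ \\
  $\Pi_i(\bm{u})$ & union of the selected subsets of $X_i$ \\
  $\bar{d}_{ij}$ & number of selected subsets of $X_i$ that contain $X_j$ \\
  $r_{ij}$ & bit stating that $X_i$ comes before $X_j$ \\
  $\bar{O}_i$, $\bar{C}$, $\bar{H}$ & score component, acyclicity penalty, and objective \\
  $\xi$, $\delta_1$, $\delta_2$ & coefficients of the cardinality, triple, and pair penalties \\
  \bottomrule
\end{tabular}
\end{center}

\section{Proof}

\subsection{Proof of Theorem~\ref{existence}}
\label{proof_existence}
For each $V \in \mathcal{F}$, use Assumption~\ref{a1} to pick one pair $i \leq j$ with $Q_i \cup Q_j = V$, and set $\bar{\pi}(Q_i,Q_j) = \pi(V)$.
Let all other values of $\bar{\pi}$ be zero.
With $\kappa \equiv \sum_{V \in \mathcal{F}} |\pi(V)|$, define
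\begin{align*}
  h(\bm{q}) \equiv \kappa \sum_{(i,j,k) :\, Q_i = Q_j \cup Q_k} \rho(q_j, q_k, q_i),
\end{align*}
where indices may coincide.

Fix $\bm{p}$ in the image of $\bar{g}_1$, with support $P$, and let $q^*_i = 1$ exactly when $Q_i \subseteq P$.
Since $P$ is a union of some of the sets $Q_i$, we have $\bar{g}_1(\bm{q}^*) = \bm{p}$.
Since $q^*_j q^*_k = 1$ exactly when $Q_j \cup Q_k \subseteq P$, we have $h(\bm{q}^*) = 0$ and $\bar{g}_2(\bm{q}^*) = f(\bm{p})$.
The sum in \eqref{g2} differs by at most $\kappa$ between any two states.
It thus suffices to show $h(\bm{q}) \geq \kappa$ for every $\bm{q} \neq \bm{q}^*$ with $\bar{g}_1(\bm{q}) = \bm{p}$.

The sets selected by such a $\bm{q}$ have union $P$, and some $Q_i \subseteq P$ is unselected.
Choose an inclusion-minimal such $Q_i$, and a minimal cover of it by selected sets.
If the cover is a single set $Q_j$, then $Q_j = Q_j \cup Q_i$ while $q_j = 1 \neq q_j q_i$.
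Otherwise, Assumption~\ref{a2} gives $Q_i = Q_j \cup Q_k$ for proper subsets $Q_j, Q_k$.
Both are selected by the minimality of $Q_i$, so $q_i = 0 \neq q_j q_k$.
In either case, $h(\bm{q}) \geq \kappa$. \qed

\subsection{Proof of Theorem~\ref{bounds}}
\label{proof_bounds}
Fix a minimizer of $\bar{H}$.
We first check the cardinality bound, by the same computation as in Lemma 4.3 of \citet{Shikuri}.
Suppose that $t \equiv t_a \geq 3$ for some $a$, and switch off one selected bit $u_{ak}$.
The sum in \eqref{O} loses $t$ summands, each at least $-\xi_0/3$, so it rises by at most $t\xi_0/3 \leq (t-2)\xi_0$.
The bracket in \eqref{O} falls by $t - 1 - z_a \geq t-2$.
The penalty $\bar{C}$ does not rise, because it is nondecreasing in $\bm{u}$.
Thus $\bar{H}$ changes by at most $(t-2)(\xi_0 - \xi) < 0$, a contradiction.
Hence $t_a \leq 2$ for every $a$, and \eqref{two} and \eqref{gain} give $\bar{O}_a \geq -\delta_0$.

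Now suppose that some term of \eqref{C} is positive.
It is an integer multiple of $\delta_1$ or $\delta_2$, so it exceeds $\delta_0$.
Let $a$ be one of its indices, and reset $X_a$.
Every term that has $a$ among its indices becomes zero:
\begin{itemize}
  \item The pair term of $(a,j)$ or $(j,a)$ reduces to $\delta_2 \bar{d}_{aj}$, and $\bar{d}_{aj} = 0$.
  \item The triple term of $(i,j,k)$ is nonzero only if $r_{ij} = r_{jk} \neq r_{ik}$.
  However, $a = i$ gives $r_{ij} = r_{ik}$, $a = j$ gives $r_{ij} \neq r_{jk}$, and $a = k$ gives $r_{jk} = r_{ik}$.
\end{itemize}
These terms were nonnegative and the others are unchanged, so $\bar{C}$ falls by more than $\delta_0$.
Meanwhile, $\bar{O}_a$ becomes $0$ and so rises by at most $\delta_0$, and no other $\bar{O}_i$ changes.
Thus $\bar{H}$ strictly decreases, a contradiction.
Hence $\bar{C} = 0$. \qed

\subsection{Proof of Corollary~\ref{optimal}}
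\label{proof_optimal}
We first show that every state with $\bar{C} = 0$ encodes a DAG.
A directed cycle in the encoded graph would be a possible cycle, so the bits $r_{ij}$ with $i<j$ would orient every pair of its vertices.
As the triple terms vanish, this orientation is transitive and hence a linear order.
The first vertex in that order has a parent on the cycle, which makes a pair term positive, a contradiction.

Now take any DAG, with parent sets $\Pi'_i$.
Shrink each $\Pi'_i$ to a candidate parent set of at least the same gain, and encode that set by at most two bits.
Choose $\bm{z}$ to attain \eqref{two}, and read $\bm{r}$ from an ordering in which parents precede their children.
This state has $\bar{C} = 0$ and $\bar{H} \leq -\sum_i s_i(\Pi'_i)$.
By Theorem~\ref{bounds} and \eqref{two}, a minimizer $(\bm{u},\bm{r},\bm{z})$ has $\bar{C} = 0$ and $\bar{H} = -\sum_i s_i(\Pi_i(\bm{u}))$.
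It therefore encodes a DAG with $\sum_i s_i(\Pi_i(\bm{u})) \geq \sum_i s_i(\Pi'_i)$. \qed

\subsection{Proof of Proposition~\ref{tight}}
\label{proof_tight}
Let $\ell = 3$ if $b = 1$ and $\ell = 2$ if $b = 2$, and consider the cycle $X_1 \rightarrow \dots \rightarrow X_\ell \rightarrow X_1$.
For $i \leq \ell$, let $\mu_i = 1$, let $U_{i1}$ consist of the predecessor of $X_i$ on this cycle, and set $s_i(U_{i1}) = 1$.
Let all other gains be zero, let $\mu_i = 0$ for $i > \ell$, and take $\mathcal{E} = \{(i,j) \mid 1 \leq i < j \leq \ell\}$.
Then $\delta_0 = 1$.
By the first paragraph of Appendix~\ref{proof_optimal}, a state with $\bar{C} = 0$ omits an edge of the cycle, so it has $\bar{H} \geq 1 - \ell$.

Select all $\ell$ subsets and set $\bm{z} = \bm{0}$.
Take $r_{12} = 1$ if $\ell = 2$, and $(r_{12}, r_{23}, r_{13}) = (1,1,0)$ if $\ell = 3$.
This state has $\bar{C} = \delta_b > 0$ and $\bar{H} = \delta_b - \ell \leq 1 - \ell$.
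Consequently, some minimizer has $\bar{C} > 0$. \qed

\end{document}
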